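# A First-Order Proof That Label Augmentation Learns Minimum Variance Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Label smoothing and Mixup both train a classifier against soft targets. The main theorem of Chidambaram and Ge (2025) states that a linear classifier minimizing either loss puts weight $O(\varepsilon)$ on a high variance feature when an informative feature of variance $\varepsilon$ is available. We give one short argument for both losses: set the gradient to zero and take inner products with three vectors. It needs no Jensen gap estimate and no near-optimal comparison classifier, and its constants are explicit. It also shows that the statement needs a correction if its constant is to be uniform over data distributions. There is a second term, proportional to the within-class covariance between the two features, and examples in two and three dimensions show that this term cannot be removed.

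## 1 Introduction

Many training procedures for classifiers replace hard labels with soft ones. Label smoothing (Szegedy et al., 2016) moves each label toward the uniform distribution. Mixup (Zhang et al., 2018) averages the labels of two examples and averages their inputs in the same proportion.

Chidambaram and Ge (2025), whom we abbreviate as CG, identified a bias that the two methods share. They split the input coordinates into a low variance block $\mathcal L$ and a high variance block $\mathcal H$. Their main theorem, stated once for each loss in their Section 3.1, is that every optimal linear classifier $w$ satisfies

$$\|w_{\mathcal H}\| = O(\|\Sigma_{YX,\mathcal L}\|), \tag{1.1}$$

where $\Sigma_{YX,\mathcal L}$ is the covariance of the low variance block multiplied by the label.

Their proofs compare loss values. They bound the loss below by Jensen's inequality, find a classifier supported on $\mathcal L$ that nearly attains the bound, and estimate the gap from both sides. For Mixup, finding that classifier takes a separate analysis of the gradient at infinity. We show that the stationarity equation makes this comparison unnecessary.

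### 1.1 Main Contributions

The proof rests on one observation:

> *At an optimum, the covariance between the noise in the prediction and the noise in the input is parallel to the class mean. Since this vector is small on the low variance block, it is small everywhere.*

In Section 3.1 we use it to prove a single inequality for both losses, under the hypotheses of CG. They do not specify what the constant in (1.1) may depend on, and the answer matters.

- **If the constant may depend on the distribution,** we obtain (1.1) as stated.
- **If it may depend only on the quantities used in their proof,** which include a bound on $\|w\|$, then (1.1) is false in general. We prove it for features that are uncorrelated within each class. For arbitrary features we prove $\|w_{\mathcal H}\|^2=O(\|\Sigma_{YX,\mathcal L}\|)$. This is the rate to which their estimates lead, and it is optimal.
- **If it may not depend on $\|w\|$ either,** we still obtain (1.1) for uncorrelated features. The only exception is Mixup with weights confined to $\{0,\frac12,1\}$.

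Section 3.2 gives the counterexamples. We also include a short proof of CG's companion result on weight decay. We do not revisit their multi-class propositions or their experiments.

### 1.2 Related Work

**Label Smoothing.** Müller et al. (2019) observed that label smoothing tightens the clusters formed by each class. Beck et al. (2026) study linear models with convex logit penalties, including label smoothing. They show that the optimum points along the discriminant of Fisher (1936) when the data are Gaussian or the loss is quadratic, and they argue that this persists approximately when the logits concentrate. They also treat a noiseless signal coordinate. Our linearization step is a quantitative form of their locally quadratic picture.

**Mixup.** Oh and Yun (2023) show that for two symmetric Gaussian classes the Mixup optimum also has Fisher's direction. Their argument, like the Gaussian argument of Beck et al., uses the fact that the loss depends on only two moments of the logit, which fails for the distributions considered here. Oh and Yun also exclude mixing weights confined to $\{0,\frac12,1\}$, and they explain that soft labels keep the optimum bounded. We use that idea in our last step. Chidambaram et al. (2023) and Zou et al. (2023) study feature learning with Mixup in two-layer networks.

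**Linear Models.** Splitting the input into a conditional mean along one direction and centered noise is classical (Li and Duan, 1989). Conditioning on the labels and the mixing weight is taken from CG. The use of $|\sigma''|\le\sigma'$ to control linearization errors in logistic regression is due to Bach (2010). Our first two counterexamples use suppressor variables, which receive weight because they cancel noise in other coordinates (Haufe et al., 2014).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\Sigma_V$ for the covariance of a random vector $V$. Subscripts $\mathcal L$ and $\mathcal H$ restrict vectors and matrices to those coordinates. The sigmoid is $\sigma(z)=1/(1+e^{-z})$. Its derivative $\sigma'=\sigma(1-\sigma)$ is even, decreases in $|z|$, and takes values in $(0,\frac14]$. Data $(X,Y)\in\mathbb R^d\times\{\pm1\}$ are drawn from a distribution $\pi$, and $p_y=\Pr(Y=y)$.

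**Weight decay.** For $\beta>0$, let $\ell_\beta(w)=\mathbb E[-\log\sigma(Yw^\top X)]+\frac\beta2\|w\|^2$. The *max-margin solution*, when it exists, is the shortest $w$ with $Yw^\top X\ge1$ almost surely.

**Label smoothing and Mixup.** Draw $(X_1,Y_1)$ and $(X_2,Y_2)$ from $\pi$ and a weight $\lambda\in[0,1]$, all independently. Set $Z=\lambda X_1+(1-\lambda)X_2$. Both augmented losses have the form

$$\ell(w)=\mathbb E\big[-T\log\sigma(w^\top Z)-(1-T)\log\sigma(-w^\top Z)\big], \tag{2.1}$$

with the following choices. The last column defines a number $\tau$ that measures how strongly the loss penalizes large logits.

| Method | Weight | Target $T$ | $\tau$ |
|---|---|---|---|
| Label smoothing, $\alpha\in(0,1)$ | $\lambda=1$ | $\frac12(1+(1-\alpha)Y_1)$ | $\alpha/2$ |
| Mixup | $\lambda\sim\mathcal D_\lambda$ | $\frac12(1+\lambda Y_1+(1-\lambda)Y_2)$ | $\mathbb E[\min(\lambda,1-\lambda)\,\lvert\lambda-\frac12\rvert]$ |

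We allow any distribution $\mathcal D_\lambda$ on $[0,1]$. Note that $\tau>0$ unless $\mathcal D_\lambda$ is supported on $\{0,\frac12,1\}$.

## 3 Main Theoretical Results

Complete proofs appear in Appendix A.

### 3.1 Linear Binary Classification

The data model and both assumptions below are those of CG.

**Definition 3.1 (Binary Data Distribution).** The distribution $\pi$ satisfies $\|X\|\le R$ almost surely, $\mathbb E[X]=0$, $\Sigma_X\succ0$, and $p_1,p_{-1}>0$. The coordinates are partitioned into nonempty sets $\mathcal L$ and $\mathcal H$.

We start with the baseline against which label augmentation is compared.

**Assumption 3.2.** For each unit vector $u$ supported on $\mathcal L$, some unit vector $v$ supported on $\mathcal H$ has $Yv^\top X>Yu^\top X$ almost surely.

**Theorem 3.3 (CG).** Under Assumption 3.2, if $w$ minimizes $\ell_\beta$ or is the max-margin solution, then $\|w_{\mathcal H}\|^2\ge\frac12\|w\|^2$.

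**Proof Sketch.** We move weight from $u$ to $v$ as CG do, but only infinitesimally. All margins increase, so the norm cannot decrease.

For label augmentation, Assumption 3.2 is replaced by a condition on moments. Write

$$\mu=\mathbb E[YX],\qquad a=\|\mu_{\mathcal L}\|,\qquad \varepsilon=\|\Sigma_{YX,\mathcal L}\|,\qquad \kappa=\max_{y=\pm1}\|\operatorname{Cov}(X_{\mathcal H},X_{\mathcal L}\mid Y=y)\|.$$

**Assumption 3.4.** We have $a>0$ and $\Sigma_{YX,\mathcal H}\succ\rho I$ for some $\rho>0$.

**Theorem 3.5.** Suppose that Assumption 3.4 holds and $\varepsilon\le\varepsilon_0:=\rho a^2/(3R^2)$. Let $w$ be any minimizer of the label smoothing or Mixup loss, and let $m=w^\top\mu$ be its mean margin. Then $\tau|m|\le\log2$, and

$$\|w_{\mathcal H}\|\le\frac{1}{\rho\,\sigma'(2m)}\left(\frac{R|m|(1+2|m|)}{a^2}\,\varepsilon+\kappa\|w_{\mathcal L}\|\right). \tag{3.1}$$

**Proof Sketch.** Given the labels and $\lambda$, the input $Z$ is a multiple of $\mu$ plus centered noise $N$. Let $\Delta$ be the change in the prediction caused by $N$. Stationarity says that $\mathbb E[\Delta N]=c\mu$ for a scalar $c$. Inner products with $w$ and $\mu_{\mathcal L}$ give $c=O(\varepsilon)$. The inner product with $w_{\mathcal H}$ then gives (3.1).

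The three readings of (1.1) follow. The first two place no restriction on $\varepsilon$ or $\mathcal D_\lambda$.

**Corollary 3.6.** Under Assumption 3.4, every minimizer $w$ of either loss satisfies the following.

- **(a)** $\|w_{\mathcal H}\|\le C\varepsilon$, where $C$ depends on $\pi$ and the loss.
- **(b)** If $\|w\|\le M$, then $\|w_{\mathcal H}\|\le C(\varepsilon+\kappa)$ and $\|w_{\mathcal H}\|^2\le C\varepsilon$, where $C$ depends only on $R,\rho,a,M$.
- **(c)** If $\kappa=0$, $\tau>0$ and $\varepsilon\le\varepsilon_0$, then $\|w_{\mathcal H}\|\le C\varepsilon$, where $C$ depends only on $R,\rho,a,\tau$.

Part (a) is (1.1) for a fixed distribution, where its only content is that $\varepsilon=0$ forces $w_{\mathcal H}=0$. Parts (b) and (c) give rates as $\varepsilon\to0$.

### 3.2 Sharpness of the Bounds

We now show that (1.1) cannot hold uniformly under Assumption 3.4 alone. Let $Y,\xi,\zeta$ be independent uniform signs, let $\eta\in(0,1)$, and set $X=YU$ with $U$ as below. Each example satisfies Definition 3.1 and Assumption 3.4 with $R=3$, $\rho=\frac12$ and $a=1$. In each, $\mathcal H$ is the last coordinate.

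**Proposition 3.7.** Fix either loss with $\tau>0$. There is a number $m_*>0$, independent of $\eta$, with the following properties.

- **(a)** For $U=(1+\eta\xi,\ \xi)$, we have $\varepsilon=\eta^2$, and $w=m_*(1,-\eta)$ is a minimizer. Thus $\|w\|$ stays bounded and $\|w_{\mathcal H}\|=m_*\sqrt\varepsilon$.
- **(b)** For $U=(1+\eta\xi,\ \eta\zeta+\eta^2\xi,\ \zeta)$, we have $\varepsilon\le3\eta^2$, and $w=m_*(1,-1/\eta,1)$ is a minimizer. Thus $\|w_{\mathcal H}\|$ does not tend to zero with $\varepsilon$.

In both cases $\|w_{\mathcal H}\|$ has the same order as the term $\kappa\|w_{\mathcal L}\|$ in (3.1). The next example shows that the condition $\tau>0$ cannot be dropped from Corollary 3.6(c).

**Proposition 3.8.** For $U=(1+\eta\xi,\ 1+\zeta)$, we have $\kappa=0$ and $\varepsilon=\eta^2$. The Mixup loss with $\lambda\equiv\frac12$ has a minimizer $w$, and $\|w_{\mathcal H}\|/\varepsilon\to\infty$ as $\eta\to0$.

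**Comparisons to existing results.** The proofs in Appendix A.2 of CG are the only earlier ones we know for this class of distributions. They restrict to a ball to get strong convexity, apply a two-sided Jensen gap lemma, and minimize the Jensen lower bound separately for each loss. Our proof has none of these steps and does not need $\mathcal D_\lambda$ to be symmetric. In deriving (3.1), all we use about the target is that it is determined by $(\lambda,Y_1,Y_2)$.

Two features of their argument account for the difference between the statements. Their lower bound on the Jensen gap is quadratic in $\|w_{\mathcal H}\|$ and their upper bound is linear in $\varepsilon$, so the comparison gives $\sqrt\varepsilon$ even for independent features. The lower bound also uses $w^\top\Sigma_{YX}w\ge\rho\|w_{\mathcal H}\|^2$. This does not follow from Assumption 3.4, and its left side is zero in Proposition 3.7.

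## 4 Conclusion

The preference of label smoothing and Mixup for low variance features follows from one stationarity equation. For uncorrelated features, that equation gives the linear rate stated by CG. For correlated features, a high variance coordinate can keep some weight because it cancels noise in the low variance ones, and the second term of (3.1) bounds this effect. It would be interesting to find a similarly short argument for multi-class linear models, where the class means no longer lie on a line.

## A Omitted Proofs

### A.1 Helper Lemma

**Lemma A.1.** For real $s,t$, the increment $\Delta=\sigma(s+t)-\sigma(s)$ satisfies

$$\Delta^2\le\tfrac14\,t\Delta\qquad\text{and}\qquad|\Delta-\sigma'(s)t|\le t\Delta .$$

*Proof.* Write $\Delta=\sigma'(r)t$ with $r$ between $s$ and $s+t$. The first bound follows from $0<\sigma'(r)\le\frac14$. Since $|\sigma''|\le\sigma'$, we have $|\sigma'(r)-\sigma'(s)|\le|\sigma(r)-\sigma(s)|\le|\Delta|$. Multiplying by $|t|$ gives the second. ∎

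### A.2 Proofs for Section 3.1

**Proof of Theorem 3.3.** We may assume $w_{\mathcal L}\ne0$. Let $u$ be the unit vector along $w_{\mathcal L}$, extended by zero, and take $v$ from Assumption 3.2. For $s>0$, the vector $w+s(v-u)$ has a larger margin than $w$ at almost every data point. By optimality in either problem, it cannot be shorter than $w$. Letting $s\to0$ gives $w^\top(v-u)\ge0$, so $\|w_{\mathcal L}\|=w^\top u\le w^\top v\le\|w_{\mathcal H}\|$. ∎

**Proof of Theorem 3.5.**

*Setup.* Since $\mathbb E[X]=0$, the class means are $\mathbb E[X\mid Y=y]=y\mu/(2p_y)$. With $\mathcal G=(\lambda,Y_1,Y_2)$, we can therefore write

$$Z=S\mu+N,\qquad S=\frac{\lambda Y_1}{2p_{Y_1}}+\frac{(1-\lambda)Y_2}{2p_{Y_2}},\qquad \mathbb E[N\mid\mathcal G]=0,\qquad\|N\|\le2R.$$

Let $W_y=\operatorname{Cov}(X\mid Y=y)$. Independence of the two samples and the law of total covariance give

$$\mathbb E[NN^\top\mid\mathcal G]=\lambda^2W_{Y_1}+(1-\lambda)^2W_{Y_2},\qquad \Sigma_{YX}=\mathbb E[W_Y]+\theta\mu\mu^\top, \tag{A.1}$$

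where $\theta=1/(4p_1p_{-1})-1\ge0$. The $\mathcal L$ block of the second identity shows that $\theta\le\varepsilon/a^2\le\rho/(3R^2)\le\frac13$, so $p_{\pm1}\ge\frac14$. The $\mathcal H$ block then shows that $\mathbb E[W_Y]_{\mathcal H}\succeq\frac23\rho I$. Since $\frac12\le\lambda^2+(1-\lambda)^2\le1$, all unit vectors $u$ supported on $\mathcal L$ and $v$ supported on $\mathcal H$ satisfy

$$|S|\le2,\qquad \mathbb E(u^\top N)^2\le\varepsilon,\qquad \mathbb E(v^\top N)^2\ge\frac\rho3,\qquad \big|\mathbb E[(u^\top N)(v^\top N)\mid\mathcal G]\big|\le\kappa. \tag{A.2}$$

*Step 1: stationarity.* Put $t=w^\top N$ and $\Delta=\sigma(mS+t)-\sigma(mS)$. Since $Z$ is bounded, we can differentiate (2.1) under the expectation:

$$0=\nabla\ell(w)=\mathbb E\big[(\sigma(mS)-T+\Delta)(S\mu+N)\big].$$

The term $(\sigma(mS)-T)N$ has mean zero, because $S$ and $T$ are functions of $\mathcal G$. Hence, for some scalar $c$,

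$$\mathbb E[\Delta N]=c\mu. \tag{A.3}$$

*Step 2: $c$ is small.* The inner product of (A.3) with $w$ gives $\mathbb E[t\Delta]=cm$. Next take the inner product with the unit vector $u$ along $\mu_{\mathcal L}$. By Cauchy–Schwarz, (A.2) and Lemma A.1,

$$(ca)^2=\big(\mathbb E[\Delta\,u^\top N]\big)^2\le\varepsilon\,\mathbb E[\Delta^2]\le\frac{\varepsilon cm}4,\qquad\text{so}\qquad |c|\le\frac{|m|\varepsilon}{4a^2}. \tag{A.4}$$

*Step 3: $w_{\mathcal H}$ is small.* We may assume $w_{\mathcal H}\neq0$. Take the inner product of (A.3) with the unit vector $v$ along $w_{\mathcal H}$, and replace $\Delta$ by $\sigma'(mS)t$ using Lemma A.1:

$$\mathbb E[\sigma'(mS)\,t\,v^\top N]\le c\,v^\top\mu+2R\,\mathbb E[t\Delta]\le|c|R(1+2|m|).$$

On the left, substitute $t=\|w_{\mathcal H}\|\,v^\top N+w_{\mathcal L}^\top N_{\mathcal L}$. The factor $\sigma'(mS)$ is a function of $\mathcal G$ with values in $[\sigma'(2m),\frac14]$, so (A.2) gives

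$$\frac\rho3\,\sigma'(2m)\|w_{\mathcal H}\|-\frac\kappa4\|w_{\mathcal L}\|\le|c|R(1+2|m|).$$

Together with (A.4), this proves (3.1).

*The bound on $m$.* The integrand of (2.1) is at least $\min(T,1-T)\,|w^\top Z|$. Conditioning on $\mathcal G$, we get

$$\log2=\ell(0)\ge\ell(w)\ge|m|\;\mathbb E\big[\min(T,1-T)\,|S|\big].$$

For label smoothing the last expectation is $\alpha/2=\tau$, since $\mathbb E|S|=1$. For Mixup only the two events with $Y_1\ne Y_2$ contribute. Each has probability $p_1p_{-1}$, and on each $|S|=|\lambda-p_{Y_1}|/(2p_1p_{-1})$. The expectation is therefore

$$\mathbb E\left[\min(\lambda,1-\lambda)\,\frac{|\lambda-p_1|+|\lambda-p_{-1}|}2\right]\ge\tau. \qquad ∎$$

**Proof of Corollary 3.6.** For (c), insert $|m|\le(\log2)/\tau$ into (3.1).

For (b), if $\varepsilon>\varepsilon_0$, both bounds follow from $\|w_{\mathcal H}\|\le M$. Otherwise, inserting $|m|\le MR$ into (3.1) gives the first bound. By (A.1) and $p_y\ge\frac14$, we have $\|(W_y)_{\mathcal L}\|\le4\varepsilon$, so Cauchy–Schwarz gives $\kappa\le2R\sqrt\varepsilon$. Since also $\varepsilon\le R\sqrt\varepsilon$, the second bound follows.

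For (a), $\mathbb E[ZZ^\top]\succeq\frac12\Sigma_X\succ0$ makes $\ell$ strictly convex, so the minimizer is determined by $\pi$ and the loss. The claim is then immediate for $\varepsilon>0$, and it follows from (b) for $\varepsilon=0$. ∎

### A.3 Proofs for Section 3.2

In these examples the classes are balanced, so $S=\lambda Y_1+(1-\lambda)Y_2$. Also $\Sigma_X=\mathbb E[UU^\top]\succ0$, because the coordinates of $U$ are linearly independent random variables. Define

$$F(m)=\mathbb E\big[-T\log\sigma(mS)-(1-T)\log\sigma(-mS)\big].$$

This function does not depend on $U$. Conditional Jensen's inequality gives $\ell(w)\ge F(w^\top\mu)$ for every $w$.

**Proof of Proposition 3.7.** The computation that bounded $m$ above gives $F(m)\ge\tau|m|$. Moreover $F$ is convex and $F'(0)=\mathbb E[(\frac12-T)S]<0$. So $F$ has a minimizer $m_*>0$.

Take $b=(1,-\eta)$ in (a) and $b=(1,-1/\eta,1)$ in (b). In both cases $b^\top U=1$ identically, so $b^\top Z=S$ and $\ell(m_*b)=F(m_*)$. Hence $m_*b$ minimizes $\ell$.

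In (a), $\varepsilon=\operatorname{Var}(\eta\xi)=\eta^2$. In (b), $\varepsilon$ is at most the trace of $\Sigma_{YX,\mathcal L}$, which is $2\eta^2+\eta^4$. ∎

**Proof of Proposition 3.8.** Here $\mu=(1,1)$ and $N=(\eta A,B)$, where $A=(Y_1\xi_1+Y_2\xi_2)/2$ and $B=(Y_1\zeta_1+Y_2\zeta_2)/2$. The variables $S,A,B$ are independent. Each equals $0$ with probability $\frac12$ and each of $\pm1$ with probability $\frac14$. The event $S=0$ alone gives $\ell(w)\ge\frac14\mathbb E|\eta w_1A+w_2B|$. The right side is a norm of $w$, so a minimizer $w$ exists.

As $\eta\to0$, the loss of the vector $(\eta^{-1/2},0)$ tends to $\frac12\log2$. On the other hand, with $m=w_1+w_2$,

$$\ell(w)\ge F(m)=\tfrac12\log2+\tfrac12\log(1+e^{-m}).$$

Therefore $m\to\infty$.

The two coordinates of (A.3) read

$$c=\frac\eta4\,\mathbb E\big[\sigma(mS+w_2B+\eta w_1)-\sigma(mS+w_2B-\eta w_1)\big],$$

$$c=\frac14\,\mathbb E\big[\sigma(mS+\eta w_1A+w_2)-\sigma(mS+\eta w_1A-w_2)\big].$$

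The first integrand has constant sign, so keeping only the event $S=B=0$ gives $|c|\ge\frac\eta{16}\tanh(\eta|w_1|/2)$. The second equation gives $|c|\le|w_2|/8$. Thus

$$\tanh(\eta|w_1|/2)\le2|w_2|/\eta.$$

If $|w_2|=O(\eta^2)$ along some sequence $\eta\to0$, then $w_1$, and hence $m$, would stay bounded along it. This contradicts $m\to\infty$, so $|w_2|/\eta^2\to\infty$. ∎
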